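# A Fourth-Root Law for Event-Based Synchronization of Unstable Stochastic Linear Systems on Ramanujan Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when unstable stochastic linear agents can be synchronized at an arbitrarily small communication rate. The agents must not disturb the evolution of their average, and their mean square disagreement per agent must be bounded independently of the network size. The networks are large $d$-regular graphs that are locally tree-like and asymptotically Ramanujan, as almost all $d$-regular graphs are. Let $\rho$ be the spectral radius of the stabilizable agent dynamics. The infimal broadcast rate is zero if and only if $\rho\le(d-1)^{1/4}$. It lies strictly between zero and one for $(d-1)^{1/4}<\rho<(d-1)^{1/2}$, and no protocol works for larger $\rho$. When $\rho^2$ lies between a constant multiple of $\sqrt{d\log d}$ and $d-1$, the rate is $\rho^2/d$ up to a logarithmic factor. The lower bounds hold under white Gaussian noise for all causal protocols, including nonlinear event-triggered ones that send messages of unlimited size and exploit silence. The upper bounds allow correlated noise of bounded variance. They use linear protocols with state-independent schedules, a known graph and shared randomness. These protocols also yield a distributed implementation of the Kalman filter.

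## 1. Introduction

Synchronization is a basic task in multi-agent systems, and it is hardest when the agents are unstable. You and Xie (2011) show that single-input discrete-time agents can be synchronized by static relative feedback exactly when their Mahler measure is below a bound set by the Laplacian eigenratio. Gu et al. (2012) study dynamic feedback for the same problem.

Since transmissions are costly, much work has gone into event-triggered protocols (Dimarogonas et al., 2012; Kia et al., 2015; Nowzari et al., 2019). Our starting point is Yan, Mo and Ishii (2022a,b). They allow correlated noise and ask for two properties: *consistency* of the network average, and *consensus* with bounded error. They obtain both with a threshold trigger under the Mahler measure condition, and derive a distributed Kalman filter from this. The saving in communication is demonstrated by simulation. It remains to ask how small the rate can be, and whether a better trigger could always reduce it further.

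Answering this requires a lower bound for all triggers, and existing limits do not supply one. Data-rate theorems, including those that account for timing information, count bits on a link (Nair and Evans, 2004; Khojasteh et al., 2020). Meister et al. (2022) compare two particular triggering rules for integrators. Bamieh et al. (2012) and Olshevsky and Tsitsiklis (2011) bound the performance of restricted classes of local updates. The obstacle is that an event-triggered agent chooses when to speak according to its data, so even its silence is informative.

In this work, we require an error bound independent of the network size, and answer the question on locally tree-like, asymptotically Ramanujan $d$-regular graphs. With $q=d-1$, the rate can approach zero exactly when $\rho\le q^{1/4}$. The Mahler measure plays no role, and state-dependent triggering does not move the threshold. We also bound the rate above the threshold, within a logarithmic factor when $\rho^2$ is at least a constant multiple of $\sqrt{d\log d}$ and less than $q$.

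Two earlier results help explain the exponents. Berthier et al. (2020) analyze message passing on regular graphs with every agent transmitting, and use averaging over balls as a benchmark. These balls grow like $q^h$, which accounts for the boundary $\rho^2=q$. Kahale (1995) and Hsieh et al. (2024) study small subgraphs of Ramanujan graphs, in which non-backtracking walks multiply at rate at most about $\sqrt q$. Our converse shows that the same rate limits the flow of information when the speakers are chosen interactively from the data. Our protocols attain this rate while preserving the average exactly.

## 2. Problem Formulation

Consider $m$ agents with dynamics
$$\eta_i(k+1)=S\eta_i(k)+Bu_i(k)+z_i(k),\qquad \eta_i(0)=0\in\mathbb R^n. \tag{1}$$
The noise satisfies $\frac1m\sum_i\mathbb E\|z_i(k)\|^2\le1$ and may be correlated over time and among agents. *White noise* is the special case in which the $z_i(k)$ are i.i.d. $\mathcal N(0,I/n)$. A bar denotes the average over agents. Following Yan et al. (2022a), we require for all $k$:

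1. **Consistency:** almost surely,
$$\bar\eta(k+1)=S\bar\eta(k)+\bar z(k). \tag{2}$$
2. **Consensus:**
$$\frac1m\sum_i\mathbb E\|\eta_i(k)-\bar\eta(k)\|^2\le\Xi . \tag{3}$$

Unlike that paper, we average the error over agents and ask that $\Xi$ be independent of $m$.

**Assumption 1.** The pair $(S,B)$ is stabilizable, and $S$ has spectral radius $\rho\ge1$.

**Assumption 2.** The networks $\mathcal G_m$ are simple $d$-regular graphs, with $d=q+1\ge3$ fixed and $m\to\infty$ along a sequence. The adjacency matrix $\mathcal A$ has norm at most $2\sqrt q+o(1)$ on $\mathbf 1^\perp$. For each fixed $r$, the ball of radius $r$ induces a tree around all but $o(m)$ vertices.

Uniformly random $d$-regular graphs have these properties with probability tending to one (Friedman, 2008; Bollobás, 1980). Note that a ball of radius $r$ has at most $3q^r$ vertices.

Let $\mathcal A_h$ count non-backtracking walks of length $h$. Thus $\mathcal A_0=I$, $\mathcal A_1=\mathcal A$, and
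$$\mathcal A_2=\mathcal A^2-dI,\qquad \mathcal A_{h+1}=\mathcal A\mathcal A_h-q\mathcal A_{h-1}\quad(h\ge2). \tag{4}$$
For $h\ge1$, the matrix $\mathcal A_h$ is symmetric with row sums $N_h=dq^{h-1}$. By (4), it equals $q^{h/2}(U_h-U_{h-2}/q)(\mathcal A/2\sqrt q)$, where the $U_h$ are the Chebyshev polynomials of the second kind. Since $|U_h|\le h+1$ on $[-1,1]$, for fixed $h$ and large $m$,
$$\|\mathcal A_h|_{\mathbf 1^\perp}\|\le 2hq^{h/2}+o(1)<\lambda_h:=3hq^{h/2}. \tag{5}$$
The letters $\kappa,\kappa_0,\kappa_1,\dots$ denote absolute constants. Products and quotients of vectors are entrywise.

### 2.1 Event-triggered communication and control strategies

At time $k$, all agents observe a fresh random seed, independent of earlier seeds and earlier noise. White noise is independent of all seeds. Agent $i$ then broadcasts a message $M_i(k)$ to its neighbors, with $M_i(k)=\emptyset$ meaning silence. The message takes values in any standard Borel space. It may be any measurable function of the seeds, the agent's own states so far, and its neighbors' earlier messages. The input $u_i(k)$ may also depend on the neighbors' messages at time $k$. These functions may depend on the agent and on the whole graph. The protocol of Yan et al. (2022a) is one example.

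The *rate* of a protocol is
$$\limsup_{K\to\infty}\frac1{mK}\sum_{k<K}\sum_i\mathbb P(M_i(k)\neq\emptyset).$$
A number $R$ is *achievable* if there is $\Xi<\infty$ such that, for all large $m$, some protocol on $\mathcal G_m$ satisfies (2) and (3) at rate at most $R$ for every noise in our class. Let $R^*$ be the infimum of the achievable rates, with $\inf\emptyset=\infty$. Define $R^*_{\rm w}$ in the same way for white noise only. Clearly $R^*_{\rm w}\le R^*$.

## 3. Performance Analysis

We first record two tools. We then prove the lower bounds, construct the protocols, and combine them in Theorem 1.

### 3.1 Preliminary lemmas

The first lemma is the rectangle property of communication complexity (Kushilevitz and Nisan, 1997).

**Lemma 1.** *Let parties hold independent variables $\mathsf U_a$. In a fixed order they make statements, each a function of the speaker's variable and the earlier statements. Given the statements so far, the $\mathsf U_a$ remain independent. A statement does not change the conditional law of the other parties' variables.*

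*Proof.* Suppose independence holds given the history $\mathcal H$, and party $a$ states $M$. The other variables have the same conditional law given $(\mathcal H,\mathsf U_a)$ as given $\mathcal H$. Hence they have this law given $(\mathcal H,M)$, and remain independent of $\mathsf U_a$. Induction completes the proof. ∎

**Lemma 2.** *Let $X_0=0,X_1,\dots,X_N$ be a martingale with finite fourth moments and increments $\Delta_j$. Put $V=\sum_j(\Delta_j^2+\mathbb E_{j-1}\Delta_j^2)$, where $\mathbb E_{j-1}$ conditions on the past. For $b,u>0$,*
$$\mathbb E(|X_N|-u)_+^4\le\kappa_1\big(b^2e^{-u^2/4b}+\mathbb E(V-b)_+^2\big).$$

*Proof.* Let $V_j$ be the partial sums of $V$. Since $e^{x-x^2/2}\le1+x+x^2/2$, the process $\exp(sX_j-s^2V_j/2)$ is a supermartingale for every real $s$, as in Bercu and Touati (2008).

Let $\tau$ be the first $j$ with $V_j>2b$, or $N+1$ if there is none, and put $G=\max_{j<\tau}|X_j|$. The maximal inequality with $s=\pm x/2b$ gives $\mathbb P(G\ge x)\le2e^{-x^2/4b}$. Integrating, $\mathbb E(G-u)_+^4\le64b^2e^{-u^2/4b}$.

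We have $|X_N|\le G+H$, where $H=|\Delta_\tau|+|X_N-X_\tau|$ if $\tau\le N$ and $H=0$ otherwise. Burkholder's (1973) inequality bounds the fourth moment of a martingale by a constant times the second moment of its sum of squared increments. Applied after $\tau$, it bounds $\mathbb EH^4$ by a constant times $\mathbb E[V^21_{V>2b}]\le4\mathbb E(V-b)_+^2$. Finally, $(|X_N|-u)_+^4\le8(G-u)_+^4+8H^4$. ∎

### 3.2 Fundamental limit: information carried by rare broadcasts

Consider the following experiment with $T$ rounds. Each agent holds an independent standard Gaussian $x_i$. Define
$$\mathcal F_i(t)=\sigma\big(x_i,\ M_j(s):j\sim i,\ s\le t\big),$$
and let the message $M_i(t)$ be $\mathcal F_i(t-1)$-measurable. Put
$$Z=\sum_jx_j,\qquad \ell_i(t)=\mathbb E[Z\mid\mathcal F_i(t)],\qquad r_t=\frac1m\sum_i\mathbb P(M_i(t)\ne\emptyset).$$
The quantity $\mathbb E\ell_i(t)^2$ is the Fisher information of agent $i$ about a common shift of the inputs; see Barnes et al. (2020) for its use under bit constraints. The variable $\ell_i(t)$ depends only on inputs within distance $t$ of $i$, and Jensen's inequality gives $\mathbb E\ell_i(t)^4\le27q^{2t}$.

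The next lemma is the core of the converse. Rare broadcasts concentrate new information on few agents, and on such vectors $\mathcal A_h$ has gain about $q^{h/2}$ instead of $q^h$.

**Lemma 3.** *Fix $h\ge1$, $\epsilon\in(0,1]$ and a multiple $T$ of $h$. Put $\Gamma=\kappa_2(\lambda_h+N_h\epsilon\log(e/\epsilon))$. For all large $m$, every experiment with $\sum_{t\le T}r_t\le6\epsilon T$ satisfies*
$$\frac1m\sum_i\mathbb E\ell_i(T)^2\le2\kappa_2N_h\epsilon^{-1/2}(1+7h\Gamma)^{T/h}.$$

*Proof.* Put $a_s=1+r_s/\epsilon$. Define deterministic levels by
$$\theta_t=\kappa_2N_h\epsilon^{-1/2}+\Gamma\Sigma_t,\qquad \Sigma_t=\sum_{s=1}^{t-h+1}a_s\theta_{s-1},$$
where an empty sum is zero. We prove by induction on $t\le T$ that
$$\frac1m\sum_i\mathbb E\big[\ell_i(t)^4\,1\{\ell_i(t)^2>\theta_t\}\big]\le\epsilon\theta_t^2. \tag{6}$$

*Step 1: a martingale at each agent.* Call $i$ *regular* if its ball of radius $T+h$ induces a tree. Fix a regular $i$. The messages and estimates used below depend only on inputs in this ball. In Steps 1 and 2 we may therefore delete the rest of the graph and restrict $Z$ to the ball.

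Let $\partial$ be the set of vertices at distance $h$ from $i$, and set
$$\mathcal K(s)=\sigma\big(x_v:\operatorname{dist}(v,i)<h;\ \ M_l(s'):l\in\partial,\ s'\le s\big).$$
By induction on the round, the messages of a vertex at distance $g\le h$ are $\mathcal K(s)$-measurable through round $s+h-g$. Hence $\mathcal F_i(t)\subset\mathcal K(t')$, where $t'=\max(t-h+1,0)$.

Starting from $\mathcal K(0)$, reveal the messages $M_l(s)$, $l\in\partial$, $s\le t'$, one at a time and round by round. The conditional expectations of $Z$ form a martingale. Let $\mathcal H^-$ and $\mathcal H^+$ be the σ-fields just before and after $M_l(s)$ is revealed, and let $\Delta$ be the corresponding increment.

Let $\mathsf U_l$ consist of the inputs in the subtree rooted at $l$, and let $Z_l$ be their sum. Lemma 1 applies with one party for each $l\in\partial$ and one for the inner vertices. Since $\mathcal F_l(s-1)\subset\mathcal K(s-1)\vee\sigma(\mathsf U_l)$, every integrable $\mathcal F_l(s-1)$-measurable $Y$ satisfies
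$$\mathbb E[Y|\mathcal H^-]=\mathbb E[Y|\mathcal K(s-1)],\qquad \mathbb E[Y|\mathcal H^+]=\mathbb E[Y|\mathcal K(s)]. \tag{7}$$
The lemma also gives $\Delta=\mathbb E[Z_l|\mathcal H^+]-\mathbb E[Z_l|\mathcal H^-]$.

Now apply Lemma 1 to two parties, holding $\mathsf U_l$ and the remaining inputs $\mathsf U'$. Their statements are the messages of $l$ and of its parent through round $s-1$, which generate a σ-field $\mathcal E$. We have
$$\mathcal E\subset\mathcal F_l(s-1)\subset\mathcal E\vee\sigma(\mathsf U_l),\qquad \mathcal E\subset\mathcal H^-\subset\mathcal E\vee\sigma(\mathsf U').$$
Conditional independence given $\mathcal E$ therefore yields
$$\mathbb E[Z_l\mid\mathcal H^-\vee\mathcal F_l(s-1)]=\mathbb E[Z_l\mid\mathcal F_l(s-1)]=\ell_l(s-1)-\mathbb E[Z-Z_l\mid\mathcal E].$$
The last term is $\mathcal H^-$-measurable, and $\mathcal H^+\subset\mathcal H^-\vee\mathcal F_l(s-1)$. By the tower property,
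$$\Delta=\mathbb E[\ell_l(s-1)|\mathcal H^+]-\mathbb E[\ell_l(s-1)|\mathcal H^-]. \tag{8}$$

*Step 2: the information in speech and in silence.* For every vertex $l$, define the $\mathcal F_l(s-1)$-measurable variable
$$Y_l(s)=\theta_{s-1}1\{M_l(s)\ne\emptyset\}+\ell_l(s-1)^2\,1\{\ell_l(s-1)^2>\theta_{s-1}\}.$$
For the increment (8), write $\theta=\theta_{s-1}$, $\chi=1\{M_l(s)\neq\emptyset\}$ and $p=\mathbb E[\chi|\mathcal H^-]$. Split $\ell_l(s-1)=\ell'+\ell''$, where $\ell'$ is the part with square at most $\theta$. Split $\Delta=\Delta'+\Delta''$ accordingly.

Always $|\Delta'|\le2\sqrt\theta$. On the event of silence, $\mathbb E[\ell'|\mathcal H^+]$ equals $\alpha=\mathbb E[\ell'(1-\chi)|\mathcal H^-]/(1-p)$. There $\Delta'=p\alpha-\mathbb E[\ell'\chi|\mathcal H^-]$, so $|\Delta'|\le2p\sqrt\theta$. Thus $\Delta'^2\le4\theta(\chi+p)$ in both cases. Bounding $\Delta''$ by Jensen's inequality, we obtain
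$$\Delta^2\le8\,\mathbb E[Y_l(s)|\mathcal H^+]+8\,\mathbb E[Y_l(s)|\mathcal H^-].$$
Let $V_i$ be the quantity $V$ of Lemma 2 for our martingale. Summing over $l\in\partial$ and using (7) gives
$$V_i\le\sum_{s=1}^{t'}\Big(8\,\mathbb E[(\mathcal A_hY(s))_i|\mathcal K(s)]+24\,\mathbb E[(\mathcal A_hY(s))_i|\mathcal K(s-1)]\Big). \tag{9}$$

*Step 3: the spectral bound.* For a random vector $Y$, write $\|Y\|_*^2=\frac1m\sum_i\mathbb EY_i^2$. The induction hypothesis gives, for $s\le t'$,
$$\mathbb E\bar Y(s)\le\epsilon a_s\theta_{s-1},\qquad \|Y(s)\|_*\le(\sqrt{r_s}+\sqrt\epsilon)\theta_{s-1}\le2\sqrt\epsilon\,a_s\theta_{s-1}.$$
Entries of $Y(s)$ at distance greater than $2T$ are independent, so $\operatorname{Var}\bar Y(s)\le3q^{2T}\|Y(s)\|_*^2/m$. Apply (5) to each realization of $Y(s)-\bar Y(s)\mathbf 1$. For large $m$, this gives
$$\|\mathcal A_hY(s)-N_h\mathbb E\bar Y(s)\,\mathbf 1\|_*\le\lambda_h\|Y(s)\|_*.$$
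Put $b=32N_h\epsilon\Sigma_t$. By (9) and the inequalities of Jensen and Minkowski,
$$\frac1m\sum_{i\text{ regular}}\mathbb E(V_i-b)_+^2\le64^2\lambda_h^2\,\epsilon\,\Sigma_t^2. \tag{10}$$

*Step 4: closing the induction.* For regular $i$, the variable $\ell_i(t)$ is a conditional expectation of the final value of the martingale. The initial value is the sum of the inner inputs, a centered Gaussian of variance at most $N_h$. Also,
$$x^41\{x^2>\theta_t\}\le16(|x|-\sqrt{\theta_t}/2)_+^4,$$
and the right side is convex in $x$. Irregular vertices contribute $o(1)$ to (6). By Jensen's inequality, Lemma 2 and (10), the left side of (6) is at most
$$\kappa_3\big(N_h^2+b^2e^{-\theta_t/16b}+\lambda_h^2\epsilon\Sigma_t^2\big),$$
with $\kappa_3$ independent of $\kappa_2$. If $t<h$, there are no increments and only the first term is needed, which starts the induction.

By definition, $\theta_t/b\ge(\kappa_2/32)\log(e/\epsilon)$. For $\kappa_2\ge512$, each of the three terms in parentheses is thus at most $1024\epsilon\theta_t^2/\kappa_2^2$. A sufficiently large absolute $\kappa_2$ gives (6).

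*Step 5: growth of the levels.* The sequence $\theta_t$ is nondecreasing, so for $1\le j\le T/h$,
$$\theta_{(j+1)h-1}\le\theta_{jh-1}\Big(1+\Gamma\sum_{s=(j-1)h+1}^{jh}a_s\Big).$$
Since $\sum_{s\le T}a_s\le7T$, the arithmetic–geometric mean inequality gives
$$\theta_T\le\theta_{T+h-1}\le\kappa_2N_h\epsilon^{-1/2}(1+7h\Gamma)^{T/h}.$$
Finally, (6) implies $\frac1m\sum_i\mathbb E\ell_i(T)^2\le2\theta_T$. ∎

We now show that consistency and consensus force this information to grow like $\rho^{2T}$.

**Lemma 4.** *If $R\in(0,1]$ is achievable under white noise, then $\rho^2<q$ and, for every $h\ge1$,*
$$\rho^{2h}\le\kappa_0h\big(hq^{h/2}+q^hR\log(e/R)\big). \tag{11}$$

*Proof.* For each $T$, choose unit vectors $a_T,b_T$ with $a_T^\top S^T=\|S^T\|b_T^\top$, and put $s_T=\|S^T\|/\sqrt n\ge\rho^T/\sqrt n$.

Fix a multiple $T$ of $h$. Some window of times $k_0+1,\dots,k_0+T$ contains at most $2RmT$ broadcasts in expectation. Let $x_i=\sqrt n\,b_T^\top z_i(k_0)$. Condition on all seeds and all other noise components, which are independent of $x$. By Markov's inequality we can fix their values so that:

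- the window contains at most $6RmT$ broadcasts in expectation;
- (3) holds at time $k_0+T+1$ with bound $3\Xi$;
- (2) holds almost surely.

The window is now an experiment as in Lemma 3, with $\epsilon=R$. By (2), after subtracting a common constant, the $\mathcal F_i(T)$-measurable variables $y_i=a_T^\top\eta_i(k_0+T+1)$ satisfy $\bar y=s_T\bar x$. Hence $\frac1m\sum_i\mathbb Ey_i^2\le3\Xi+s_T^2/m$, and
$$s_T=\mathbb E[\bar yZ]=\frac1m\sum_i\mathbb E[y_i\ell_i(T)].$$
Apply Cauchy–Schwarz and Lemma 3, and let $m\to\infty$. This gives
$$\rho^{2T}/n\le6\Xi\kappa_2N_hR^{-1/2}(1+7h\Gamma)^{T/h}.$$
Letting $T\to\infty$ yields $\rho^{2h}\le1+7h\Gamma$, which implies (11).

For the first claim, fix $K$. The variables $x_{j,T}=\sqrt n\,b_T^\top z_j(K-1-T)$, with $0\le T<K$, are orthonormal. The vector $\mathbb E[\eta_i(K)x_{j,T}]$ vanishes unless $\operatorname{dist}(i,j)\le T$. By (2), its sum over $i$ has norm $s_T$. The inequalities of Bessel and Cauchy–Schwarz give
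$$\frac1m\sum_i\mathbb E\|\eta_i(K)\|^2\ge\sum_{T<K}\frac{\rho^{2T}}{3nq^T}.$$
As $m\to\infty$, we have $\mathbb E\|\bar\eta(K)\|^2\to0$, so the right side is at most $\Xi$ for every $K$. Hence $\rho^2<q$. ∎

### 3.3 Design of the protocols

A *$(T,\beta,\gamma)$-routine* is a random $m\times m$ matrix $P$ such that
$$P\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top P=\mathbf 1^\top,\qquad \mathbb E\|Px\|^2\le\gamma^2\|x\|^2\quad\text{for all }x\perp\mathbf 1,$$
together with a linear procedure by which each agent, starting with $x_i$, obtains $(Px)_i$ in $T$ rounds. The schedule must be independent of $x$ and use at most $\beta m$ broadcasts in expectation. For example, (4) and (5) show that $\mathcal A_h/N_h$ is an $(h,h,3hq^{-h/2})$-routine.

**Lemma 5.** *If $(T,\beta,\gamma)$-routines exist for all large $m$ and $\gamma\|S^T\|<1$, then $\beta/T$ is achievable.*

*Proof.* Each agent recovers $z_i(k)$ from (1) at time $k+1$, and runs
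$$\zeta_i(k+1)=S\zeta_i(k)+z_i(k)+v_i(k),\qquad\zeta_i(0)=0.$$
At time $jT$, the agents draw $P_j$ from the seed and apply it to all coordinates of $\zeta(jT)$ in parallel. They set $v(k)=((P_j-I)\otimes S^T)\zeta(jT)$ at $k=(j+1)T-1$, and $v(k)=0$ at other times. Thus $\bar v=0$.

The disagreement $\delta=\zeta-\mathbf 1\otimes\bar\zeta$ at time $(j+1)T$ equals $(P_j\otimes S^T)\delta(jT)$ plus a noise term. The $L^2$ norm of that term is $O(\sqrt m)$, with a constant depending only on $S$ and $T$. Since $P_j$ is independent of $\delta(jT)$,
$$\|\delta((j+1)T)\|_{L^2}\le\gamma\|S^T\|\,\|\delta(jT)\|_{L^2}+O(\sqrt m).$$
So $\delta(k)$ is $O(\sqrt m)$ in $L^2$, uniformly in $k$. The same holds for $v(k)$, since $P_j-I$ annihilates $\mathbf 1$.

Choose $F$ with $S+BF$ Schur, and apply $u_i=F(\eta_i-\zeta_i)$. The error $e_i=\eta_i-\zeta_i$ obeys $e_i(k+1)=(S+BF)e_i(k)-v_i(k)$. Hence $\bar e=0$, which gives (2). Also $e$ is $O(\sqrt m)$ in $L^2$, which gives (3). ∎

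The first routine gathers data at sparse collectors for $h$ rounds, then scatters it for $h$ rounds. It achieves in $2h$ rounds roughly the contraction that full communication achieves in $h$.

**Lemma 6.** *For every sufficiently large $h$, and then all large $m$, there is a $(2h,O(\log h),15hq^{-h/2})$-routine.*

*Proof.* Put $N=N_h$, $W=\mathcal A_h/N$ and $\pi=h^2/N\le1/2$. Call $v$ *clean* if its ball of radius $h$ induces a tree; then $W_{iv}\in\{0,1/N\}$ for all $i$. Independently for clean $v$, let $\xi_v=1/\pi$ with probability $\pi$, and $\xi_v=0$ otherwise. For other $v$, let $\xi_v=1$. The *collectors* are the vertices with $\xi_v\neq0$. Define
$$c=W\xi,\qquad g_i=\min(2,1/c_i)\in[\pi,2],\qquad w=Wg,$$
$$P=\operatorname{diag}(\mathbf 1-gc)+\operatorname{diag}(g)\,W\operatorname{diag}(\xi/w)\,W\operatorname{diag}(g).$$
This matrix is symmetric, nonnegative and positive semidefinite, and $P\mathbf 1=\mathbf 1$. Hence $0\preceq P\preceq I$, and
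$$\|Px\|^2\le x^\top Px=\sum_i(1-g_ic_i)x_i^2+\sum_v\frac{\xi_v}{w_v}(W(gx))_v^2. \tag{12}$$

Each $c_i$ has mean one and is a sum of independent terms in $[0,h^{-2}]$. Chernoff's bounds give $\mathbb P(c_i<1/2)\le e^{-h^2/8}$ and $\mathbb P(c_i>2)\le e^{-h^2/3}$. The first sum in (12) therefore has mean at most $e^{-h^2/8}\|x\|^2$.

Similarly, $\mathbb P(w_v<1/2)\le Ne^{-h^2/3}$. The term indexed by $v$ is always at most $4\pi^{-2}\sum_iW_{vi}x_i^2$. So the terms with $w_v<1/2$ contribute at most $4N^3e^{-h^2/3}\|x\|^2$ in expectation. Every other term is at most $2\xi_v(W(gx))_v^2$.

Put $g_i^+=\min(2,1/(c_i+h^{-2}))$. For clean $v$, changing $\xi_v$ from $0$ to $1/\pi$ adds $h^{-2}$ to each $c_i$ with $W_{vi}>0$. Therefore
$$\mathbb E[\xi_v(W(gx))_v^2]=\mathbb E[(W(g^+x))_v^2\mid\xi_v=0]\le2\,\mathbb E(W(g^+x))_v^2.$$
The remaining terms of (12) thus contribute at most $2\mathbb E\|W(gx)\|^2+4\mathbb E\|W(g^+x)\|^2$.

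Let $x\perp\mathbf 1$. By (5),
$$\|W(gx)\|^2\le36h^2q^{-h}\|x\|^2+(g^\top x)^2/m.$$
The mean $\mathbb Eg_i$ is the same for all but $o(m)$ vertices, so $(\mathbb Eg^\top x)^2=o(m)\|x\|^2$. Entries of $g$ at distance greater than $2h$ are independent, so $\operatorname{Var}(g^\top x)\le3q^{2h}\|x\|^2$. The same statements hold for $g^+$. Altogether,
$$\mathbb E\|Px\|^2\le\big(216h^2q^{-h}+e^{-h^2/8}+4N^3e^{-h^2/3}+o(1)\big)\|x\|^2\le225h^2q^{-h}\|x\|^2.$$

It remains to count broadcasts. All weights are known from the seed. In round $s\le h$, the agents within distance $h-s+1$ of a collector broadcast their entries of $\mathcal A_{s-1}(gx)$. By (4), the collectors then know their entries of $W(gx)$, hence of $y=(\xi/w)\,W(gx)$. The vector $y$ is supported on the collectors. So in round $h+s$, only agents within distance $s-1$ of a collector need to broadcast their entries of $\mathcal A_{s-1}y$.

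For all but $o(m)$ agents, the expected number of broadcasts is at most
$$2\sum_{j=0}^h\min(1,3q^j\pi)\le2\sum_{j\ge0}\min(1,3h^2q^{-j})=O(\log h).$$
Each remaining agent broadcasts at most $2h$ times. ∎

The second routine is for large degrees. It passes mass between random color classes, in the manner of push-sum (Kempe et al., 2003), and repairs the weights in one final round.

**Lemma 7.** *Let $L,J\ge1$ be integers with $L^2\le d/(72\log d)$. For large $m$ there is a $\big(J+2,\ 2+J/L,\ 3d(54\sqrt{L/d})^J\big)$-routine.*

*Proof.* Color the vertices independently and uniformly with $L$ colors. Let $c_i^a$ count the neighbors of $i$ with color $a$. By Chernoff's bound, at a given $i$ the inequalities
$$|Lc_i^a/d-1|\le1/(2\sqrt L)\quad\text{for all }a \tag{13}$$
fail with probability at most $2Le^{-d/12L^2}\le2Ld^{-6}$. Each failure event depends on fewer than $d^2$ others, and $e\cdot2Ld^{-6}\cdot d^2\le1$. By the Lovász local lemma (Alon and Spencer, 2016), some coloring satisfies (13) everywhere. Fix it.

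Let $D_a$ be the coordinate projection onto color $a$, and let $\Pi$ be the projection onto $\mathbf 1^\perp$. The matrix $Q_a=D_a\mathcal A\operatorname{diag}(1/c^a)$ has unit column sums. For $x\perp\mathbf 1$, the vector $Q_ax$ is orthogonal to $D_a\mathbf 1$ and differs from $D_a\mathcal A\Pi(x/c^a)$ by a multiple of $D_a\mathbf 1$. Thus $\|Q_ax\|\le\|D_a\mathcal A\Pi(x/c^a)\|$.

By (13), $x/c^a=(L/d)(x+e^a)$ with $\|e^a\|^2\le\|x\|^2/L$. Since $\sum_aD_a=I$,
$$\frac1L\sum_a\|Q_ax\|^2\le\frac{2L^2}{d^2}\cdot\frac{2\lambda_1^2}{L}\|x\|^2\le\frac{36L}d\|x\|^2.$$
Draw $a_1,\dots,a_J$ independently and uniformly, and put $Q=d^{-1}\mathcal AQ_{a_J}\cdots Q_{a_1}$. Then $\mathbf 1^\top Q=\mathbf 1^\top$, and $\mathbb E\|Qx\|^2\le(36L/d)^J\|x\|^2$ for $x\perp\mathbf 1$.

On its support, $Q_{a_1}\mathbf 1$ has entries in $[2L/3,2L]$. Each further $Q_a$ multiplies the lower and upper bounds by $1/3$ and $3$. The last factor multiplies them by $1/(2L)$ and $3/(2L)$. Hence $w=Q\mathbf 1$ has entries in $[3^{-J},3^J]$, and they sum to $m$.

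The hypothesis forces $d>400$. Every cut $(X,X^c)$ therefore has at least $(d-\lambda_1)|X||X^c|/m\ge\min(|X|,|X^c|)$ edges. Also $|\sum_{i\in X}(w_i-1)|\le3^J\min(|X|,|X^c|)$. By the max-flow min-cut theorem, there are edge flows $f_{ij}\in[0,3^J]$ with net outflow $w_i-1$ at each $i$. Define
$$(\Phi y)_i=y_i+\sum_{j\sim i}\big(f_{ji}y_j/w_j-f_{ij}y_i/w_i\big).$$
Then $\Phi w=\mathbf 1$ and $\mathbf 1^\top\Phi=\mathbf 1^\top$. Bounding row and column sums gives $\|\Phi\|\le3d\,9^J$.

The matrix $P=\Phi Q$ is the required routine. All agents speak in its first and last rounds, and one uniformly random color class speaks in each of the other $J$ rounds. ∎

### 3.4 The minimum communication rate

We can now state the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $q=d-1$.*

1. *If $\rho\le q^{1/4}$, then $R^*_{\rm w}=R^*=0$.*
2. *If $q^{1/4}<\rho<q^{1/2}$, then $0<R^*_{\rm w}\le R^*\le4\log_q\rho-1<1$.*
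3. *If $\rho\ge q^{1/2}$, no rate is achievable, even under white noise.*
4. *There is an absolute constant $\kappa$ such that, if $\kappa\sqrt{d\log d}\le\rho^2<q$, then*
$$\frac{\rho^2/q}{\kappa\log(eq/\rho^2)}\le R^*_{\rm w}\le R^*\le\kappa\,\frac{\rho^2}q.$$

*All upper bounds are obtained by linear protocols whose broadcast times do not depend on the states.*

*Proof.* Part 3 is contained in Lemma 4.

For the upper bounds in parts 1 and 2, follow the routine of Lemma 6 by $\mathcal A_j/N_j$. The composite routine has
$$T=2h+j,\qquad\beta=j+O(\log h),\qquad\gamma=45hj\,q^{-(h+j)/2}.$$
Let $h,j\to\infty$ with $j/T\to R\in(0,1)$. Then $\beta/T\to R$, $\gamma^{1/T}\to q^{-(1+R)/4}$ and $\|S^T\|^{1/T}\to\rho$. By Lemma 5, $R^*\le R$ whenever $\rho<q^{(1+R)/4}$.

If $\rho^2>\sqrt q$, choose $h$ with $\rho^{2h}>\kappa_0h^2q^{h/2}$. Then (11) bounds every achievable rate away from zero, which completes part 2.

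For part 4, take $\kappa\ge2\kappa_0$ and $h=1$ in (11). Every achievable $R\in(0,1]$ satisfies $R\log(e/R)\ge y$, where $y=\rho^2/(2\kappa_0q)$. Since $R\log(e/R)\le2\sqrt R$, we get $R\ge y^2/4$. Hence $R\ge y/(3\log(e/y))$, which gives the lower bound after enlarging $\kappa$.

For the upper bound, put $L=\lfloor d/(3000\rho^2)\rfloor$. If $L=0$, then $R^*<1<3000\rho^2/d$. Otherwise Lemma 7 applies, and $54\rho\sqrt{L/d}<1$. Letting $J\to\infty$ in Lemma 5 gives $R^*\le1/L\le6000\rho^2/d$. ∎

**Remark 1.** The lower bounds cover all triggers, while the upper bounds use none. In this setting, state-dependent triggering therefore cannot enlarge the zero-rate region. In the range of part 4, it saves at most a factor $O(\log(eq/\rho^2))$.

**Remark 2.** Uniformity in $m$ is essential. On one fixed connected graph, occasional exact averaging along a spanning tree gives routines with $\gamma=0$ and arbitrarily small $\beta/T$, but the error bound then depends on the graph. In part 1, the bound $\Xi$ and the required network size depend on the target rate and may be very large.

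## 4. Application to Distributed State Estimation

Consider a plant and $m$ sensors,
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).$$
The initial state and the noises have uniformly bounded second moments and are independent of the seeds. Let $C$ stack the rows $C_i$. Suppose the steady-state Kalman gain $K=[K_1,\dots,K_m]$ makes $A-KCA$ Schur. The centralized estimate is
$$\hat x(k+1)=(A-KCA)\hat x(k)+Ky(k+1),\qquad\hat x(0)=0.$$
We use the two-phase design of Yan et al. (2021, 2022a), in a form whose state dimension does not grow with $m$.

**Phase I: local filters.** Sensor $i$ runs
$$\hat\xi_i(k+1)=(A-KCA)\hat\xi_i(k)+mK_iy_i(k+1),$$
with $\hat\xi_i(k)=0$ for $k\le0$. The average of these filters is $\hat x(k)$. Let $t^n+\sum_{j=1}^n\alpha_jt^{n-j}$ be the characteristic polynomial of $A$, and put
$$\tilde z_i(k)=\hat\xi_i(k+1)+\sum_j\alpha_j\hat\xi_i(k+1-j).$$
This is the output of the same stable filter driven by $y_i(k+1)+\sum_j\alpha_jy_i(k+1-j)$, where $y_i(k)=0$ for $k\le0$. By the Cayley–Hamilton theorem, for $k\ge n$ this input is a finite moving average of the noises. Hence
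$$\nu:=\sup_k\frac1m\sum_i\mathbb E\|\tilde z_i(k)\|^2<\infty.$$

**Phase II: fusion.** The stack of the last $n$ values of $\hat\xi_i$ obeys (1) with zero input, noise $e_1\otimes\tilde z_i$, and $S=A_c\otimes I_n$. Here $A_c$ is the companion matrix of the polynomial above, so $\rho(S)=\rho(A)$. Sensor $i$ simulates this agent with $B=I$ under our protocol, and outputs the first block $\breve x_i(k)$ of $\eta_i(k)$.

**Theorem 2.** *Suppose that Assumption 2 holds and $1\le\rho(A)<q^{1/2}$. Let $R>\max(4\log_q\rho(A)-1,\,0)$. There is $\Xi=\Xi(A,d,R)$ such that, for all large $m$, this estimator can be run at rate at most $R$ with*
$$\frac1m\sum_i\breve x_i(k)=\hat x(k),\qquad \frac1m\sum_i\mathbb E\|\breve x_i(k)-x(k)\|^2\le\mathbb E\|\hat x(k)-x(k)\|^2+\Xi\nu$$
*for every $k$.*

*Proof.* Use the protocol from parts 1 and 2 of Theorem 1. Consistency gives the identity. The protocol is linear, so (3) bounds the mean square disagreement by $\Xi\nu$. By the identity, the cross term vanishes when $\breve x_i-x=(\breve x_i-\hat x)+(\hat x-x)$ is squared and averaged. ∎

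The error bound is independent of $m$ whenever $\nu$ and the Kalman error are bounded uniformly in $m$. No converse is claimed for estimation, since these driving noises have special structure.

## 5. Numerical Example

Take $d=17$, so that $q^{1/4}=2$ and $q^{1/2}=4$. The extreme nonzero Laplacian eigenvalues tend to $9$ and $25$. The Mahler measure condition of Yan et al. (2022a) then requires, asymptotically, a measure below $17/8=2.125$. The table evaluates Theorem 1 for four stabilizable systems; no simulation is involved.

| $S$ | Mahler measure condition | Minimum rate |
|---|---|---|
| $\operatorname{diag}(1.5,1.8,2)$ | fails | $R^*=0$ |
| $2.1$ | holds | $0<R^*<0.071$ |
| $3$ | fails | $0<R^*<0.585$ |
| $4$ | fails | no protocol exists |

The first two rows show that this condition is neither necessary nor sufficient for synchronization at a vanishing rate.

## 6. Conclusion

On locally tree-like, asymptotically Ramanujan networks of degree $d$, consistent synchronization with a size-independent error is possible exactly when $\rho<(d-1)^{1/2}$. It is possible at an arbitrarily small broadcast rate exactly when $\rho\le(d-1)^{1/4}$, and no event-triggering rule improves this threshold. The exact rate between the two thresholds remains open, including the logarithmic gap in Theorem 1, as does the threshold for other graph families.
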